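# Freezing the Adversary: When the Adversary Shift Reduces Robust Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) overfits more than standard training, and one explanation blames the adversary for moving with the model. Bennouna, Lucas and Van Parys (2023) write the overfitting gap of AT as a standard gap plus a nonnegative *adversary shift*. We ask what happens when the adversary is frozen at its optimal strategy, and find that overfitting gets worse. To first order, the AT gap equals the frozen gap *minus* the adversary shift, minus a further variance term. For regularized logistic regression with $p$ parameters and $n$ samples, this holds uniformly over all data distributions and attack sets whenever $p\log n=o(n)$. The condition is sharp up to the logarithm: at $p=n$, AT can overfit more than its frozen counterpart by an arbitrary factor. For general smooth, strongly convex losses, we show that a moving adversary at most doubles the gap when $p\log n=o(n)$, and that the factor two is optimal.

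## 1 Introduction

Adversarial training (Madry et al., 2018) fits a model to worst-case perturbations of its training points. Its training loss often understates its adversarial test loss badly (Rice et al., 2020). There are two candidate causes. Perturbed data may be harder to learn from, or the harm may come from the adversary's reaction to the model.

**Adversary shift.** Bennouna et al. (2023, Theorem 3.2) quantify the second cause. Under a saddle-point assumption, they prove
$$\mathcal G_{\rm AT}=\mathcal G_{\rm FIT}+\mathcal G_{\rm SHIFT},\qquad \mathcal G_{\rm SHIFT}\ge0.\tag{1}$$
Here $\mathcal G_{\rm AT}$ is the expected difference between the adversarial test and training losses. The term $\mathcal G_{\rm FIT}$ is the gap of empirical risk minimization (ERM) on the worst-case perturbation of the training set. They conclude that AT overfits more than ERM because of the shift.

**Freezing the adversary.** The data behind $\mathcal G_{\rm FIT}$ are not independent, since the adversary fits all its perturbations jointly to the sample. Both terms in (1) therefore involve a moving adversary. To test the conclusion, we fix the adversary at its optimal strategy for the population, before any data are drawn. Training then becomes ERM on independent samples, with the same optimal model and optimal loss as AT, and no shift. Call the resulting gap $\mathcal G_{\rm FRZ}$. Is it smaller than $\mathcal G_{\rm AT}$?

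### 1.1 Contributions

We first show that the answer is no for underparameterized models. For margin losses with weight decay, Theorem 3.2 gives
$$\mathcal G_{\rm AT}=\mathcal G_{\rm FRZ}-\mathcal G_{\rm SHIFT}-\mathcal V+o(1/n),\qquad \mathcal V\ge0,\tag{2}$$
whenever $p\log n=o(n)$. The gaps are typically of order $1/n$, and the shift is the same quantity as in (1). Our finite-sample error bound does not depend on the distribution, the attack set or the input dimension. Theorem 3.3 extends (2) to fixed, possibly nonconvex problems under the saddle-point assumption and a nondegeneracy condition.

Second, we locate where this reversal ends. The AT gap can exceed the frozen gap by order $p/n^2$, which matches our bound up to a logarithm. At $p=n$, the shift can account for nearly all of the overfitting (Theorem 4.1).

Finally, for all smooth, strongly convex losses, we prove $\mathcal G_{\rm AT}\le2\mathcal G_{\rm FRZ}+o(1/n)$ when $p\log n=o(n)$. The constant 2 is the best possible (Theorem 4.2).

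### 1.2 Related work

**Robust overfitting.** Besides Bennouna et al. (2023), the closest work is Tian and Mao (2023). They retrain networks by ERM on data perturbed against a saved checkpoint, and observe that the test error tracks the robust gap. This is an experimental form of freezing. Their theory bounds the gap on the frozen distribution but does not compare it with that of AT. We know of no earlier result that does.

**Asymptotics of AT.** Limit theorems are available for norm-ball attacks on linear models, with Gaussian data (Javanmard and Soltanolkotabi, 2022) or a vanishing radius (Xie and Huo, 2024). Fast rates for saddle-point problems, such as those of Pirau (2023), assume strong concavity in the adversary's variable. We require no such structure. Two classical ideas guide our result: the formula of Takeuchi (1976) for the ERM gap, and the Le Chatelier principle that an upper envelope is more curved than the functions touching it (Samuelson, 1947).

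**Stochastic convex optimization.** Stability bounds all our gaps by $O(1/n)$ (Bousquet and Elisseeff, 2002), but does not compare them. From Carmon et al. (2023) we borrow the idea of isolating a nonnegative part of the loss and applying multiplicative concentration on a net. On its own this leaves an error of order $p/n$, which is too large here. We gain another factor $1/n$ by combining it with stability and truncation. Our first counterexample exploits directions unseen in training, as do those of Shalev-Shwartz et al. (2009) and Feldman (2016).

## 2 Preliminaries: Fitted and frozen adversaries

Let $\mathcal D$ be a distribution on a compact set $\mathcal Z\subset\mathbb R^d$, and let $\mathcal D_n$ be the empirical distribution of independent samples $Z_1,\dots,Z_n$. The attack set $\mathcal N\ni0$ is compact, and the parameter lies in $\Theta\subseteq\mathbb R^p$. Define
$$\ell^{\mathcal N}(\theta,z)=\max_{z'\in(z+\mathcal N)\cap\mathcal Z}\ell(\theta,z'),\qquad F=\mathbb E_{\mathcal D}\,\ell^{\mathcal N}(\cdot,Z),\qquad F_n=\mathbb E_{\mathcal D_n}\ell^{\mathcal N}(\cdot,Z).$$
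For any distribution $Q'$, write $L_{Q'}=\mathbb E_{Q'}\ell(\cdot,Z)$. Let $\mathcal U(\mathcal D')$ contain the laws of all $Z'\in(Z+\mathcal N)\cap\mathcal Z$ with $Z\sim\mathcal D'$. Then $F=\max_{Q'\in\mathcal U(\mathcal D)}L_{Q'}$, and likewise for $F_n$. Derivatives are taken in $\theta$, and $|\cdot|$ is the Euclidean or operator norm.

**Fitted adversary.** Following Bennouna et al. (2023), we assume that $(\theta,Q')\mapsto L_{Q'}(\theta)$ has a saddle point on $\Theta\times\mathcal U(\mathcal D')$ for every $\mathcal D'$. Let $(\hat\theta,\hat Q)$ be any measurable choice for $\mathcal D_n$. Thus $\hat\theta$ minimizes both $F_n$ and $L_{\hat Q}$, and $F_n(\hat\theta)=L_{\hat Q}(\hat\theta)$. Put
$${\rm Test}_{\rm AT}=\mathbb EF(\hat\theta),\qquad {\rm Train}_{\rm AT}=\mathbb EF_n(\hat\theta),\qquad \mathcal G_{\rm AT}={\rm Test}_{\rm AT}-{\rm Train}_{\rm AT}.$$
With $\hat\theta'$ the AT solution on an independent sample, the terms of (1) are
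$$\mathcal G_{\rm FIT}=\mathbb E[L_{\hat Q}(\hat\theta')-L_{\hat Q}(\hat\theta)],\qquad \mathcal G_{\rm SHIFT}=\mathbb E[F_n(\hat\theta')-L_{\hat Q}(\hat\theta')].$$
The first is $\mathcal G_{\rm ERM}(\mathcal S_n^{\rm AT},\ell)$ in their notation.

**Frozen adversary.** Let $(\theta^\star,Q)$ be any saddle point for $\mathcal D$, and put $F^\star=F(\theta^\star)=L_Q(\theta^\star)$. Perturb each $Z_i$ independently into $Z_i'\sim Q$, with $Z_i'-Z_i\in\mathcal N$. Let $Q_n$ be the empirical distribution of the $Z_i'$, and let $\tilde\theta$ minimize $L_{Q_n}$. Put
$${\rm Test}_{\rm FRZ}=\mathbb EL_Q(\tilde\theta),\qquad {\rm Train}_{\rm FRZ}=\mathbb EL_{Q_n}(\tilde\theta),\qquad \mathcal G_{\rm FRZ}={\rm Test}_{\rm FRZ}-{\rm Train}_{\rm FRZ}.$$
The model $\tilde\theta$ is tested only against the frozen attack, whereas $\hat\theta$ faces an attacker who sees its weights.

Finally, let
$$H=\nabla^2L_Q(\theta^\star),\qquad \tau={\rm tr}\big(H^{-1}{\rm Cov}_Q\nabla\ell(\theta^\star,Z)\big).$$
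We write $\langle v,w\rangle=v^\top Hw$ and $\|v\|^2=\langle v,v\rangle$. For a random vector, ${\rm Var}(v)=\mathbb E\|v-\mathbb Ev\|^2$. The last term in (2) is
$$\mathcal V={\rm Var}(\hat\theta-\tilde\theta).$$

## 3 The adversary shift reduces overfitting

We begin with an example. Take $\ell(\theta,z)=\frac12|\theta|^2-\theta^\top z$ and a Euclidean attack of radius $r<|\mathbb EZ|$, with $\mathcal Z$ large enough to allow every perturbation of the data. Suppose $Z-\mathbb EZ$ is orthogonal to $\mathbb EZ$. The frozen adversary translates all points by the same vector. AT returns $(1-r/|\bar Z|)_+\bar Z$, where $\bar Z$ is the sample mean, and so damps the sampling noise by $\kappa=1-r/|\mathbb EZ|$. As $n\to\infty$,
$$n\mathcal G_{\rm FRZ}=\tau,\qquad n\mathcal G_{\rm AT}\to\kappa\tau,\qquad n\mathcal G_{\rm FIT}\to\kappa^2\tau.$$
The shift $\kappa(1-\kappa)\tau/n$ is positive because the adversary's reaction lowers $\mathcal G_{\rm FIT}$ even more than it lowers $\mathcal G_{\rm AT}$.

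In general, $F$ has kinks, $Q$ is randomized or not unique, and $\hat\theta$ is not asymptotically normal. We therefore place conditions only on the unperturbed loss.

**Assumption 3.1 (Smooth, Strongly Convex Loss).** We have $\Theta=\mathbb R^p$, and $\ell,\nabla\ell,\nabla^2\ell$ are jointly continuous. The Hessian is $M$-Lipschitz in $\theta$, and for some $\mu>0$,
$$\mu I\preceq\nabla^2\ell(\theta,z)\preceq\beta I,\qquad |\nabla\ell(\theta,z)-\nabla\ell(\theta,z')|\le\Lambda\qquad\text{for all }\theta,z,z'.$$

The minimizers of all $L_{Q'}$ then lie in a common ball. Saddle points exist by the minimax theorem (Sion, 1958), as $\mathcal U(\mathcal D')$ is convex and weakly compact. We consider two families of losses.

- **(a)** The Hessian $\nabla^2\ell(\theta,z)$ does not depend on $z$, as for exponential families.
- **(b)** The loss is a margin loss, $\ell(\theta,z)=\varphi(\theta^\top\Phi(z))+\frac\lambda2|\theta|^2$. Here $\Phi$ is continuous with $|\Phi|\le R$, and $\varphi$ is convex with $\varphi'<0$ and three bounded derivatives.

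Family (b) satisfies Assumption 3.1 when $\lambda>0$. It includes logistic regression on any bounded continuous features, such as the last layer of a network. Throughout, $\rho=n^{-3/2}\sqrt{\log n}$.

**Theorem 3.2 (Reversed Decomposition).** *Let Assumption 3.1 hold for a loss of type (a) or (b), and let $n\ge2$ and $p\le n$. Put $S=\mathcal G_{\rm SHIFT}+\mathcal V\ge0$. For every $\epsilon\in(0,1]$,*
$$\big|\mathcal G_{\rm AT}-(\mathcal G_{\rm FRZ}-S)\big|\le\epsilon S+C\Big(\frac{p\log n}{\epsilon^2n^2}+\rho\Big).\tag{3}$$
*Moreover, $|\mathcal G_{\rm FRZ}-\tau/n|\le C\rho$, $S\le C/n$, and*
$${\rm Train}_{\rm FRZ}\le{\rm Train}_{\rm AT}\le{\rm Test}_{\rm AT}\le{\rm Test}_{\rm FRZ}+\frac Cn\sqrt{\frac{p\log n}{n}}.\tag{4}$$
*The constant $C$ depends only on $(\mu,\beta,M,\Lambda)$ in case (a), and only on $(\varphi,R,\lambda)$ in case (b).*

The proof is in Appendix A. Taking $\epsilon=(p\log n/n)^{1/3}$ gives (2). Taking $\epsilon=1$ gives
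$$\mathcal G_{\rm AT}\le\mathcal G_{\rm FRZ}+C\Big(\frac{p\log n}{n^2}+\rho\Big).\tag{5}$$
In particular, Takeuchi's correction $\tau/n$ bounds robust overfitting to first order, although it involves no derivative of the attack.

The last inequality in (4) may be more surprising. Up to lower-order terms, AT does at least as well against an attacker who sees its weights as the frozen learner does against the single attack it was trained on.

For a fixed problem, convexity can be replaced by the saddle-point assumption.

**Theorem 3.3 (Nonconvex Models).** *Let $\Theta$ be compact and convex, let $\ell$ and its first three derivatives be jointly continuous, and let the saddle-point assumption hold. Suppose that $\theta^\star$ is interior, that it is the unique minimizer of $L_Q$, and that $H\succ0$. Suppose also that one of the following holds:*

- *$Q$ is the unique maximizer of $\min_\theta L_{Q'}(\theta)$ over $Q'\in\mathcal U(\mathcal D)$;*
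- *the loss is of type (a), or of type (b) with $\lambda\ge0$.*

*Then $n\mathcal G_{\rm FRZ}\to\tau$, and (2) holds as $n\to\infty$.*

Appendix B contains the proof.

## 4 When the adversary shift causes overfitting

Theorem 3.2 restricts both the dimension and the form of the loss. Neither restriction can be removed. We prove the two results of this section in Appendix C.

**Many parameters.** With enough parameters, a model can defeat the attack on each training point separately.

**Theorem 4.1 (Sharp Dimension Dependence).** *For every $K\ge1$ there is $c_K>0$ with the following property. For all $2\le p\le n$, there is a problem with $\ell(\theta,z)=\frac12|\theta|^2-\theta^\top\Phi(z)$ and $|\Phi|\le3$ for which*
$$\mathcal G_{\rm FIT}\le\mathcal G_{\rm FRZ}=c_K\frac{p-1}{n^2},\qquad \mathcal G_{\rm AT}\ge K\,\mathcal G_{\rm FRZ}.$$

This loss belongs to both families. Its Taylor expansions are exact, so our proof gives (5) without the term $\rho$. The largest possible value of $\mathcal G_{\rm AT}-\mathcal G_{\rm FRZ}$ in this class is therefore between $cp/n^2$ and $Cp\log n/n^2$. At $p=n$, the excess has the full order $1/n$, and the shift makes up at least a fraction $1-1/K$ of the AT gap.

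**General losses.** Outside families (a) and (b), two perturbations can have nearly equal loss but very different curvature. The adversary can use this freedom to double the gap, and no more.

**Theorem 4.2 (Sharp Factor Two).** *Under Assumption 3.1 alone, for $n\ge2$ and $p\le n$,*
$$\mathcal G_{\rm AT}\le2\,\mathcal G_{\rm FRZ}+C\Big(\frac{p\log n}{n^2}+\rho\Big),$$
*where $C$ depends only on $(\mu,\beta,M,\Lambda)$. Conversely, for every $\eta>0$, there is a sequence of problems, indexed by $n$ and with $p,\mu,\beta,M,\Lambda$ fixed, such that $n\mathcal G_{\rm FRZ}\to1$ and $n\mathcal G_{\rm AT}\ge2-\eta$.*

The upper bound covers multiclass cross-entropy on bounded features with weight decay.

## 5 Discussion & Conclusion

A positive adversary shift does not by itself show that the adversary's reaction causes overfitting. In the settings of Section 3, that reaction acts as a regularizer. AT may still overfit more than ERM on clean data, but to first order only because the distribution $Q$ is harder to learn from. The mechanism proposed by Bennouna et al. (2023) can dominate once $p$ is comparable to $n$, so our results do not contradict their experiments on overparameterized networks.

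Our constants depend on the conditioning of the loss, so the threshold in $p$ concerns bounded features and fixed weight decay. We do not know whether the logarithm in (5) is needed.

## A Proof of the reversed decomposition

We split the adversarial loss into the smooth frozen loss and the attacker's *advantage*,
$$A(\theta,W_i)=\ell^{\mathcal N}(\theta,Z_i)-\ell(\theta,Z_i')\ge0,\qquad W_i=(Z_i,Z_i').$$
Write $P$ and $P_n$ for the population and empirical averages over $W$. Then $PA=F-L_Q$ and $P_nA=F_n-L_{Q_n}$. Define
$$a=\mathbb E\,P_nA(\hat\theta),\qquad b=\mathbb E\,PA(\hat\theta),\qquad e=b-a.$$
Since $PA(\theta^\star)=0$, we have $A(\theta^\star,W_i)=0$ almost surely. Sections A.1 and A.2 use only Assumption 3.1.

### A.1 The smooth part

Put
$$\xi=-\nabla L_{Q_n}(\theta^\star),\quad H_n=\nabla^2L_{Q_n}(\theta^\star),\quad h=H^{-1}\xi,\quad u=\hat\theta-\theta^\star,\quad \tilde u=\tilde\theta-\theta^\star.$$
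Then $\mathbb Eh=0$ and $\mathbb E\|h\|^2=\tau/n$. Almost surely,
$$L_{Q_n}(\tilde\theta)\le L_{Q_n}(\hat\theta)\le F_n(\hat\theta)\le F_n(\theta^\star)=L_{Q_n}(\theta^\star).\tag{6}$$
Strong convexity of $L_{Q_n}$ therefore gives $|u|,|\tilde u|\le2|\xi|/\mu$.

The vector $\xi$ is an average of independent centered vectors of norm at most $\Lambda$. The bounded differences inequality and the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) give
$$\Pr\big(|\xi|>\Lambda(1+t)/\sqrt n\big)\le \exp(-2t^2),\qquad \Pr(|H_n-H|>t)\le2p\exp\big(-nt^2/(8\beta^2)\big).$$
Thus $\sqrt n|\xi|$ and $\sqrt{n/\log n}\,|H_n-H|$ have bounded moments of every fixed order. In particular, $\mathbb E[|\xi|^2|H_n-H|+|\xi|^3]=O(\rho)$.

The equation $\nabla L_{Q_n}(\tilde\theta)=0$ implies $|\tilde u-h|\le C(|\xi||H_n-H|+|\xi|^2)$. Expanding $L_Q$ and $L_{Q_n}$ to second order at $\theta^\star$ now yields
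$$\begin{aligned}
{\rm Test}_{\rm FRZ}&=F^\star+\tfrac12\mathbb E\|h\|^2+O(\rho),\\
{\rm Train}_{\rm FRZ}&=F^\star-\tfrac12\mathbb E\|h\|^2+O(\rho),\\
{\rm Test}_{\rm AT}&=F^\star+\tfrac12\mathbb E\|u\|^2+b+O(\rho),\\
{\rm Train}_{\rm AT}&=F^\star+\tfrac12\mathbb E\|u\|^2-\mathbb E\langle h,u\rangle+a+O(\rho).
\end{aligned}\tag{7}$$
Consequently,
$$\mathcal G_{\rm FRZ}=\mathbb E\|h\|^2+O(\rho),\qquad \mathcal G_{\rm AT}=\mathbb E\langle h,u\rangle+e+O(\rho).\tag{8}$$
The bound on $\tilde u-h$, together with $\mathbb Eh=0$, also gives
$$\mathcal V={\rm Var}(u)+\mathbb E\|h\|^2-2\mathbb E\langle h,u\rangle+O(\rho).\tag{9}$$
Finally, ${\rm Train}_{\rm AT}\le F^\star$ by (6), so
$$a\le\mathbb E\big[\langle h,u\rangle-\tfrac12\|u\|^2\big]+O(\rho)\le C/n.\tag{10}$$

### A.2 The attacker's advantage

The advantage is not smooth, but its training and test values are close in a relative sense.

**Lemma A.1.** *Let $s=\Lambda^2/(\mu n)$. Then $|e|\le s$. Moreover, there is an absolute constant $C_0$ such that, for every $\epsilon\in(0,1]$,*
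$$|e|\le\epsilon\min(a,b)+C_0\,s\,\frac{p\log n}{\epsilon^2n}.$$

*Proof.* Each difference $\ell(\cdot,z)-\ell(\cdot,z')$ is $\Lambda$-Lipschitz. Taking maxima and minima shows that $A(\cdot,W)$ and $\ell^{\mathcal N}(\cdot,z)-\ell^{\mathcal N}(\cdot,z')$ are $\Lambda$-Lipschitz too.

Let $\hat\theta^{(1)}$ be the AT solution after $W_1$ is replaced by an independent copy. The two objectives are $\mu$-strongly convex and differ by a $(\Lambda/n)$-Lipschitz function. Hence $|\hat\theta-\hat\theta^{(1)}|\le\Lambda/(\mu n)$. The variables $X=A(\hat\theta,W_1)$ and $Y=A(\hat\theta^{(1)},W_1)$ therefore satisfy
$$\mathbb EX=a,\qquad \mathbb EY=b,\qquad |X-Y|\le s.$$
This proves the first claim.

Fix $\delta\in(0,1]$ and truncate at $t=s/\delta$. For the part above $t$, Markov's inequality gives
$$\big|\mathbb E(Y-t)_+-\mathbb E(X-t)_+\big|\le s\Pr(\max(X,Y)>t)\le\delta(a+b).\tag{11}$$

For the part below $t$, put $A_t=\min(A,t)$. For fixed $\theta$, the variable $x=\pm\delta(A_t-PA_t)/t$ is centered, lies in $[-1,1]$, and has variance at most $\delta^2PA_t/t$. Since $\exp(x)\le1+x+x^2$ on that interval,
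$$\mathbb E\exp\Big(\frac{n\delta}{t}\big[\pm(P_n-P)A_t(\theta)-\delta PA_t(\theta)\big]\Big)\le1.$$
Summing over both signs and a finite set $T$, and applying Jensen's inequality, we obtain
$$\mathbb E\max_{\theta\in T}\big[|(P_n-P)A_t(\theta)|-\delta PA_t(\theta)\big]\le\frac{t\log(2|T|)}{\delta n}.\tag{12}$$
This inequality holds for every $t>0$.

We have $|u|\le2\Lambda/\mu$. Let $T$ be a net of that ball around $\theta^\star$, with mesh $\Lambda/(\mu n^2)$ and $|T|\le(5n^2)^p$. Rounding $\hat\theta$ to $T$ changes $A_t$ by at most $s/n$. Therefore
$$\big|\mathbb E\min(Y,t)-\mathbb E\min(X,t)\big|=\big|\mathbb E(P-P_n)A_t(\hat\theta)\big|\le\delta b+\frac{3s}n+\frac{s\log(2|T|)}{\delta^2n}.$$
Add (11), use $a+2b\le3\min(a,b)+2|e|$, and take $\delta=\epsilon/5$. ∎

### A.3 The curvature of the fitted adversary

The distribution $\hat Q$ need not be close to $Q$. It nevertheless has the same curvature along the directions in which the AT solution fluctuates.

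**Lemma A.2.** *For a loss of type (a) or (b), and for either choice $\theta^\circ\in\{\theta^\star,\hat\theta'\}$,*
$$\mathbb E[L_{\hat Q}(\theta^\circ)-L_{\hat Q}(\hat\theta)]=\tfrac12\mathbb E\|\theta^\circ-\hat\theta\|^2+O(\rho).$$

*Proof.* Put $w=\theta^\circ-\hat\theta$ and $\hat H=\nabla^2L_{\hat Q}(\theta^\star)$. Since $\nabla L_{\hat Q}(\hat\theta)=0$, the left side equals $\frac12\mathbb E\,w^\top\hat Hw+O(n^{-3/2})$. In case (a), $\hat H=H$, which finishes the proof.

In case (b), the moment bounds give $\mathbb E|w^\top(H_n-H)w|=O(\rho)$. It remains to compare $\hat H$ with $H_n$.

Condition on all samples and draw an index $i$ uniformly. Set $Z'=Z_i'$, and draw a perturbation $Z''$ of $Z_i$ so that $Z''\sim\hat Q$. Write $\hat{\mathbb E}$ for expectation over these draws, and put $x'=\Phi(Z')$ and $x''=\Phi(Z'')$.

Both $\ell(\theta,Z')$ and $\ell(\theta,Z'')$ are at most $\ell^{\mathcal N}(\theta,Z_i)$. By (6) and the saddle-point property, both $L_{Q_n}$ and $L_{\hat Q}$ are bounded below by $L_{Q_n}(\tilde\theta)$. Hence, for every $\theta$,
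$$\hat{\mathbb E}|\ell(\theta,Z')-\ell(\theta,Z'')|\le2F_n(\theta)-L_{Q_n}(\theta)-L_{\hat Q}(\theta)\le2[F_n(\theta)-L_{Q_n}(\tilde\theta)].$$
For $\theta\in\{\hat\theta,\theta^\star,\hat\theta'\}$, the right side has expectation at most $2({\rm Test}_{\rm AT}-{\rm Train}_{\rm FRZ})$. This is $O(1/n)$ by (7), (10) and $|e|\le s$.

These three parameters have norm at most $|\varphi'(0)|R/\lambda$. Their margins thus lie in a fixed compact interval, on which $|\varphi'|$ is bounded away from zero. Converting loss differences into margin differences at $\theta^\circ$ and at $\hat\theta$ gives
$$\mathbb E\,\hat{\mathbb E}|w^\top(x''-x')|\le C/n.\tag{13}$$

Among the perturbations of $Z_i$, almost surely $x'$ minimizes the margin at $\theta^\star$ and $x''$ minimizes it at $\hat\theta$. Therefore
$$0\le\theta^{\star\top}(x''-x')\le-u^\top(x''-x')\le2R|u|.$$
It follows that
$$\begin{aligned}
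|w^\top(\hat H-H_n)w|&=\Big|\hat{\mathbb E}\big[\varphi''(\theta^{\star\top}x'')(w^\top x'')^2-\varphi''(\theta^{\star\top}x')(w^\top x')^2\big]\Big|\\
&\le C|u||w|^2+C|w|\,\hat{\mathbb E}|w^\top(x''-x')|.
\end{aligned}$$
The first term has expectation $O(n^{-3/2})$. Also, $|w|$ is bounded, and $|w|\le C\sqrt{\log n/n}$ outside an event of probability $O(n^{-2})$. By (13), the second term has expectation $O(\rho)$. ∎

### A.4 Proof of Theorem 3.2

Lemma A.2 with $\theta^\circ=\hat\theta'$ gives $\mathcal G_{\rm FIT}={\rm Var}(u)+O(\rho)$. By (1), $S=\mathcal G_{\rm AT}-\mathcal G_{\rm FIT}+\mathcal V$. Substituting (8) and (9), we find
$$S=\mathbb E\langle h,h-u\rangle+e+O(\rho),\qquad \mathcal G_{\rm FRZ}-\mathcal G_{\rm AT}=S-2e+O(\rho).\tag{14}$$
In particular, $S\le C/n$. The claim about $\mathcal G_{\rm FRZ}$ is contained in (8).

Next, $F_n\ge L_{\hat Q}$, with equality at $\hat\theta$. Lemma A.2 with $\theta^\circ=\theta^\star$ therefore gives
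$$F^\star-{\rm Train}_{\rm AT}\ge\tfrac12\mathbb E\|u\|^2-O(\rho).$$
Combined with (7), this strengthens (10) to
$$a\le\mathbb E\langle h-u,u\rangle+O(\rho).\tag{15}$$
Since $\langle h-u,u\rangle\le\langle h-u,h\rangle$, equations (14) and (15) imply $b=a+e\le S+O(\rho)$. Lemma A.1 with $\epsilon/2$ now bounds $2|e|$ by the right side of (3). Together with (14), this proves (3).

The first two inequalities in (4) follow from (6) and $F(\hat\theta)\ge F^\star$. For the third, (7) and (15) give
$${\rm Test}_{\rm AT}-{\rm Test}_{\rm FRZ}\le-\tfrac12\mathbb E\|h-u\|^2+e+O(\rho).$$
If $p\log n>n$, the bound $|e|\le s$ suffices. Otherwise, Lemma A.1, (15) and Young's inequality yield
$$e\le\tfrac12\mathbb E\|h-u\|^2+\frac{\epsilon^2}2\mathbb E\|u\|^2+C\frac{p\log n}{\epsilon^2n^2}+O(\rho).$$
Use $\mathbb E\|u\|^2\le C/n$ and take $\epsilon^4=p\log n/n$. ∎

## B Proof for nonconvex models

We prove Theorem 3.3 by checking that (14) holds up to $o(1/n)$ and that $e=o(1/n)$. Constants may now depend on the problem.

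**The smooth part.** Choose $\mu>0$ and a closed ball around $\theta^\star$, inside the interior of $\Theta$, on which $\nabla^2L_Q\succeq2\mu I$. Outside this ball, $L_Q-F^\star$ is bounded away from zero. Apply Hoeffding's inequality on a fixed finite net. Outside an event of exponentially small probability, $\nabla^2L_{Q_n}\succeq\mu I$ on the ball and $L_{Q_n}>L_{Q_n}(\theta^\star)$ outside it.

By (6), both $\hat\theta$ and $\tilde\theta$ then lie in the ball, and $|u|,|\tilde u|\le2|\xi|/\mu$. All quantities are bounded on the exceptional event, so (7)–(10) remain valid.

**The advantage.** The function $A(\cdot,W)$ is Lipschitz and vanishes at $\theta^\star$, so $A(\hat\theta,W)\le C|u|$. Truncation at $t=C'\sqrt{\log n/n}$, with $C'$ large enough, therefore changes $a$ and $b$ by $O(n^{-2})$. Applying (12) to an $n^{-2}$-net of $\Theta$ gives
$$|e|\le\delta b+O\Big(\frac{t\log n}{\delta n}\Big).$$
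Taking $\delta=1/2$ and using (10) shows $b=O(1/n)$. Taking $\delta=n^{-1/4}$ then shows $e=o(1/n)$.

**The curvature.** For losses of type (a) or (b), the proof of Lemma A.2 applies. It uses $b=O(1/n)$, and the margins are now bounded because $\Theta$ is compact.

Suppose instead that $Q$ is unique. Almost surely, $\mathcal D_n\to\mathcal D$ weakly, and $F_n\to F$ uniformly by the strong law and equicontinuity. Let $Q'$ be a weak limit point of $\hat Q$. The couplings of $\mathcal D_n$ and $\hat Q$ are supported on the compact set $\{(z,z')\in\mathcal Z^2:z'-z\in\mathcal N\}$, so $Q'\in\mathcal U(\mathcal D)$. Along the same subsequence, $L_{\hat Q}\to L_{Q'}$ uniformly, and hence
$$\min L_{Q'}=\lim\min L_{\hat Q}=\lim\min F_n=F^\star.$$
Uniqueness forces $Q'=Q$. Thus $\hat H\to H$ almost surely and boundedly. Since $\mathbb E|w|^4=O(n^{-2})$, the Cauchy–Schwarz inequality gives Lemma A.2 with error $o(1/n)$.

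In both cases, (14) holds with error $o(1/n)$, and (2) follows. ∎

## C Proofs of the sharpness results

**Proof of Theorem 4.1.** Put $m=p-1$, $\gamma=m^{-1/2}$ and $\sigma=\delta\sqrt{m/n}$, where $\delta=1/(28(K+1))$. Let $v_0,\dots,v_m$ be the standard basis of $\mathbb R^p$.

A data point has a type $(\omega,j)$. The sign $\omega$ is uniform. The independent index $j$ takes each value $1,\dots,m$ with probability $1/n$, and is $0$ otherwise. The attacker may choose the feature vector $\sigma\omega v_0$. If $j\ge1$, it may instead choose $(\sigma\omega-\gamma)v_0-v_j$.

To realize these choices, take $\mathcal N=[-1,1]$ and a finite set $\mathcal Z\subset\mathbb R$. Give each type a cluster of diameter at most 1, with one point per choice, and keep the clusters more than 1 apart.

Let $\zeta=\frac\sigma n\sum_i\omega_i$, and let $N_j$ count the samples with index $j$. Then
$$F(\theta)=\tfrac12|\theta|^2+\frac1n\sum_{j=1}^m(\gamma\theta_0+\theta_j)_+,\qquad F_n(\theta)=\tfrac12|\theta|^2-\zeta\theta_0+\sum_{j=1}^m\frac{N_j}n(\gamma\theta_0+\theta_j)_+.$$
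Thus $\theta^\star=0$. A saddle-point adversary has $\mathbb E_Q\Phi=0$, so it never makes the second choice. Hence $\tilde\theta=\zeta v_0$, and
$$\mathcal G_{\rm FRZ}=\mathbb E\zeta^2=\delta^2m/n^2.$$

Minimizing $F_n$ first over $\theta_1,\dots,\theta_m$ and then over $\theta_0$ gives
$$\hat\theta_j=-\min\big(\gamma(\hat\theta_0)_+,N_j/n\big),\qquad \hat\theta_0+\gamma\sum_{j=1}^m|\hat\theta_j|=\zeta.$$
Since $m\gamma^2=1$, the coordinate $\hat\theta_0$ lies between $\zeta/2$ and $\zeta$. The same equations give $|\hat\theta|^2\le\hat\theta_0\zeta\le\zeta^2$. Therefore $\mathcal G_{\rm FIT}={\rm Var}(\hat\theta)\le\mathcal G_{\rm FRZ}$.

For the AT gap, we have
$$F(\hat\theta)-F_n(\hat\theta)=\zeta\hat\theta_0+\frac1n\sum_{j=1}^m(1-N_j)\big(\gamma\hat\theta_0-N_j/n\big)_+.$$
The first term is nonnegative. An index with $N_j=0$ contributes at least $\gamma\zeta_+/(2n)$. An index with $N_j\ge1$ contributes at least $-N_j\gamma^2\zeta^2$, because $(x-1/n)_+\le nx^2$.

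The counts are independent of $\zeta$, with $\mathbb EN_j=1$ and $\Pr(N_j=0)\ge1/4$. Symmetry, Hölder's inequality and $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$ give $\mathbb E\zeta_+\ge\sigma/(2\sqrt{3n})$. We conclude that
$$\mathcal G_{\rm AT}\ge\frac{\delta m}{16\sqrt3\,n^2}-\mathbb E\zeta^2\ge\Big(\frac1{28\delta}-1\Big)\mathcal G_{\rm FRZ}=K\,\mathcal G_{\rm FRZ}.\qquad∎$$

**Proof of Theorem 4.2.** Combine (8), Lemma A.1 with $\epsilon=1$, and (10). This gives
$$\mathcal G_{\rm AT}\le\mathbb E\big[2\langle h,u\rangle-\tfrac12\|u\|^2\big]+C\Big(\frac{p\log n}{n^2}+\rho\Big).$$
The expression in square brackets is at most $2\|h\|^2$, which proves the upper bound.

For the converse, fix $\mu\in(0,1/2)$ and put $r=(1-2\mu)/\sqrt n$. A point is a triple $(x,v,t)$. Under $\mathcal D$, the vector $x$ is uniform on $\{\pm p^{-1/2}\}^p$ and $(v,t)=(0,0)$. The attacker may leave the point unchanged, or set $t=1$ and choose any $v\in\mathbb R^p$ with $|v|\le1$. Let
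$$\ell(\theta,(x,v,t))=\tfrac\mu2|\theta|^2-\theta^\top x+(1-t)(1-\mu)\big(\sqrt{1+|\theta|^2}-1\big)+t\,(r\,\theta^\top v-\mu r^2).$$
Assumption 3.1 holds with absolute constants $\beta,M,\Lambda$. We have $F(\theta)=k(|\theta|)$ and $F_n(\theta)=k(|\theta|)-\theta^\top\bar x$, where $\bar x$ is the sample mean and
$$k(y)=\tfrac\mu2y^2+\max\big\{(1-\mu)\big(\sqrt{1+y^2}-1\big),\ ry-\mu r^2\big\}.$$

At $\theta^\star=0$, every nontrivial attack lowers the loss. Hence $Q=\mathcal D$, $H=I$ and $\tau=1$. By (8), $n\mathcal G_{\rm FRZ}\to1$.

The AT solution is a nonnegative multiple of $\bar x$, so $\mathcal G_{\rm AT}=\mathbb E[|\bar x||\hat\theta|]$. At $y=2r$, the second branch of the maximum is strictly larger, and so
$$k'(2r)=(1+2\mu)r=(1-4\mu^2)/\sqrt n.$$
Whenever $|\bar x|>k'(2r)$, convexity of $k$ gives $|\hat\theta|\ge2r$, and thus $|\bar x||\hat\theta|\ge2r^2$. The variable $n|\bar x|^2$ has mean 1 and variance at most $2/p$. Chebyshev's inequality therefore gives
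$$n\mathcal G_{\rm AT}\ge2(1-2\mu)^2\Big(1-\frac1{8p\mu^4}\Big).$$
Choosing first $\mu$ small and then $p$ large makes the right side at least $2-\eta$. ∎
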